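# Streaming Metric $k$-Median Clustering with Ratio 2.523 in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a one-pass algorithm for metric $k$-median on insertion-only streams that uses $O(\epsilon^{-2}k\log n)$ space and, in polynomial time, reports $k$ centers and their cluster weights with approximation ratio $\gamma+\epsilon$, where
$$\gamma=\frac{12+4\sqrt2}{7}<2.523 .$$
Braverman, Lang, Levin and Rudoy obtained ratio $17.66+\epsilon$ in $O(\epsilon^{-3}k\log n)$ space, and showed that no sublinear-space algorithm has ratio below $2$. Combining a streaming coreset with the best offline algorithm now available gives $2+4/e+\epsilon\approx3.47$.

The main ingredient is an offline algorithm that opens only data points but competes with centers placed anywhere in the ambient space. In it, each point opens a center at its own location at a rate proportional to its expected savings from the centers being opened. This also gives a $(\gamma+\epsilon)$-approximation for continuous $k$-median in every metric space.

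*Keywords:* Streaming algorithms, $k$-median, clustering, approximation algorithms

## 1. Introduction

In streaming metric $k$-median, points $p_1,\dots,p_n$ of a metric space $(\mathcal X,d)$ arrive one at a time. After a single pass in small memory, we must produce a set $C$ of $k$ centers that approximately minimizes
$$\sum_{i=1}^n\min_{c\in C}d(p_i,c).$$

Since the work of Guha et al. [2], two families of polylogarithmic-space algorithms have developed. The first [3, 4] rests on Meyerson's online facility location algorithm [5]. In this family, Braverman, Lang, Levin and Rudoy [1, Theorem 11] maintain $O(\epsilon^{-3}k\log n)$ weighted centers whose connection cost is at most $2+\epsilon$ times the optimum. Reducing these to $k$ centers gives their ratio of $17.66+\epsilon$.

The second family maintains a coreset, for which $O(\epsilon^{-2}k\log k\log n)$ points suffice [6]. Running an offline $\alpha$-approximation on the coreset gives ratio $2\alpha+\epsilon$. The factor $2$ appears because the optimal centers may not have been stored. The value of $\alpha$ has recently fallen to $2+\epsilon$ [7], to $1.95$ [8], and to $1+2/e+\epsilon$ [9]. The last is optimal, unless P = NP, when the candidate centers are specified. It yields a streaming ratio of $2+4/e+\epsilon$, the best polynomial-time ratio that we know how to obtain from the literature.

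Small space forces a factor of $2$ [1, Theorem 12], and polynomial time forces a loss of its own. It is natural to ask whether the two losses must multiply. Chakrabarty, Negahbani and Sarkar [10] raised the same question for offline *continuous* $k$-median, which is NP-hard to approximate within any constant below $2$ [11].

## 2. Our Contribution

Our main result is Theorem 15. The table compares polynomial-time algorithms that output $k$ centers.

| Algorithm | Space | Ratio |
|---|---|---|
| [1] | $O(\epsilon^{-3}k\log n)$ | $17.66+\epsilon$ |
| [6] with [9] | $O(\epsilon^{-2}k\log k\log n)$ | $3.472+\epsilon$ |
| Theorem 15 | $O(\epsilon^{-2}k\log n)$ | $2.523+\epsilon$ |

As in [1], the guarantee holds at all times with high probability, and it covers the reported cluster weights. We do not reach the lower bound of $2$. The degree of the polynomial query time also grows very quickly with $1/\epsilon$.

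The algorithm has three layers. The first (Section 3.2) summarizes the stream, and is assembled from known ideas. It uses the doubling scheme of [3, 4], and it replaces small groups of points by two points with the same total weight and cost, as is done offline in [12, 13]. We maintain these pairs by the balanced sampling step of [14]. Preserving transportation costs through their duals, which we need for the cluster weights, also appears in [15].

The second layer (Section 3.3) fixes most of the centers, so that the remaining budget exceeds what a good solution needs by a constant fraction. The dichotomy between stable instances and instances with spare centers comes from [16, 17]. Comparing against a local optimum supplemented by distance sampling comes from [7], and two-coloring a nearest-neighbor graph is used in [18].

The third layer (Section 3.4) is where the ratio is gained. As in dual fitting [19], points pay for new centers out of their savings in connection cost. We arrange that each point's expected payment matches the expected cost of the centers opened *at that point*. An optimal cluster therefore cannot pay for long without receiving a center among its own points, even though the algorithm knows neither the cluster nor its center. Stopping arguments of this kind go back to Pitt [20] and Meyerson [5]. We also use the radii of Mettu and Plaxton [21] and the standard shifting technique. The process has a constant number of rounds, which makes the number of centers concentrate and avoids the usual loss from bi-point rounding.

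## 3. Streaming $k$-Median Clustering in Polynomial Time

### *3.1. Definitions and Notation*

The stream is fixed in advance, and an upper bound $n\ge\max(k,2)$ on its length is known. A word holds a point or a number. Arithmetic, sampling, and evaluating the distance between two stored points take unit time. We write $[1,N]$ for the first $N$ points and treat a set with integer weights as a multiset.

Let $d_S(x)=\min_{s\in S}d(x,s)$, with $d_\emptyset=\infty$ and $d_q=d_{\{q\}}$, and let $x^+=\max(x,0)$. For a set $P$ with weights $w_p$ and $A\subseteq P$, write
$$w(A)=\sum_{p\in A}w_p,\qquad \langle\varphi\rangle_A=\sum_{p\in A}w_p\varphi(p),\qquad\langle\varphi\rangle=\langle\varphi\rangle_P .$$

**Definition 1** (Optimum and Connection Cost). *Let $\nu_{\rm OPT}(P,k)$ be the minimum of $\langle d_O\rangle$ over $O\subseteq\mathcal X$ with $|O|\le k$. For multisets $A,B$ of equal size, $\mathrm{Connect}(A,B)$ is the minimum total length of a bijection from $A$ to $B$. A weighted set $C$ is an $(a,b)$-bicriterion solution for $P$ if it has at most $a$ distinct points and $\mathrm{Connect}(P,C)\le b\,\nu_{\rm OPT}(P,k)$.*

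We assume that the minimum is attained; otherwise a near-optimal set serves equally well.

**Observation 2.** *(a) If $q$ is a nearest point of $P$ to $o\in\mathcal X$, then $d(p,q)\le2d(p,o)$ for all $p\in P$.*

*(b) Let each point of a finite set point to its nearest other point, with ties broken by a fixed order. Then the set can be two-colored so that every pointer joins different colors.*

*Proof.* Part (a) is the triangle inequality. In (b), every directed cycle has length two, so the underlying graph is a forest. □

### *3.2. Summary Manager*

Let $M=\lceil C_1\epsilon^{-2}k\log n\rceil$ for a large absolute constant $C_1$. We may assume $M\le n$, since otherwise we store the whole stream. We keep the input exactly until $k+1$ distinct points have appeared. Then we put these weighted points in a queue and define $\mu_0$ so that $M\mu_0$ is their smallest pairwise distance. From then on $M\mu_0$ is at most the optimum cost.

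**Algorithm 1** Epoch $j$, with price $\mu=\mu_j=2^j\mu_0$. It begins with no anchors and no blocks.

1. Take the next item $(x,w)$ from the queue, or from the stream if the queue is empty. Let $z$ be its nearest anchor.
2. With probability $\min(1,w\,d(x,z)/\mu)$, or surely if there is no anchor, make $x$ an anchor and start a block containing the item.
3. Otherwise add the item to the newest block of $z$, first starting a new block for $z$ if that block's *load* exceeds $\mu$. The load is the weighted sum of distances from a block's items to its anchor.
4. If there are now $M$ blocks, append their rounded representatives to the queue and begin epoch $j+1$. Otherwise return to Step 1.

A block stores only its anchor, its load, and at most two weighted *representatives*. A new item first becomes a representative with its own weight. If there are now three, $x_1,x_2,x_3$, choose a nonzero $v\in\mathbb R^3$ with $\sum v_i=\sum v_i\,d(x_i,z)=0$. Move the weights in direction $v$ or $-v$ until one vanishes, with probabilities that make the expected change zero.

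To *round* a block, round one weight to an adjacent integer without bias, and give the remainder to the other representative. The summary $P_N$ consists of rounded copies of the current representatives. The queue never holds more than $2M$ items, because a block has no more representatives than items. The space is therefore $O(M)$, and each item takes $O(M)$ time.

**Lemma 3.** *There is an absolute constant $a\ge1$ with the following property. Run Steps 1–3 on a fixed sequence of total weight at most $n$ that has cost $Q$ with respect to some set $O$ of at most $k$ centers. With probability at least $1-n^{-4}$, at most $a(k\log n+Q/\mu)$ blocks are created.*

*Proof.* We follow [4, 5]. Let $\omega_i$ be the probability used in Step 2 for item $i$. Items with $d_O>\mu$ contribute at most $Q/\mu$ to $\sum\omega_i$. Divide the others into $O(k\log n)$ cells, according to their nearest center and to which of the intervals $[0,\mu/n]$ and $(2^{l-1}\mu/n,2^l\mu/n]$, $l\ge1$, contains $d_O$.

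An item whose cell already contains an anchor is within $3d_O+\mu/n$ of that anchor. Such items contribute at most $3Q/\mu+1$. Call the remaining items *early*. They create at most one anchor per cell.

Let $X_i$ indicate that item $i$ becomes an anchor. Both
$$\exp\sum_{i\text{ early}}\big((1-e^{-1})\omega_i-X_i\big)\qquad\text{and}\qquad\exp\sum_i\big(X_i-(e-1)\omega_i\big)$$
are supermartingales. By Markov's inequality, $\sum\omega_i$ and $\sum X_i$ are both $O(k\log n+Q/\mu)$ with the stated probability. Every block other than the newest one of its anchor has load above $\mu$. So there are at most $\sum X_i+\sum\omega_i$ blocks. □

**Theorem 4.** *Fix $N$ and a family of at most $n^{5k}$ functions on $\mathcal X$, each $1$-Lipschitz. With probability at least $1-n^{-3}$, every $\varphi$ in the family satisfies*
$$\Big|\sum_{i\le N}\varphi(p_i)-\langle\varphi\rangle_{P_N}\Big|\le\epsilon\,\nu_{\rm OPT}([1,N],k).$$

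*Proof.* We may assume that epoch $0$ has begun. Let $O$ be optimal, with cost $\nu$, and add $d_O$ to the family.

Condition on the earlier epochs and on the division of epoch $j$ into blocks. Replacing each block by its representatives causes independent errors of mean zero in the sum of $\varphi$. A block has load at most $2\mu_j$, and its items lie within $\mu_j$ of the anchor. Its rounded representatives have the same total weight, and load at most $3\mu_j$.

Subtracting the value of $\varphi$ at the anchor shows that each error is at most $5\mu_j$ in absolute value and lies in an interval of length $6\mu_j$. Put $\delta=\epsilon/(100a)$. By Hoeffding's inequality, the error of epoch $j$ exceeds $\delta M\mu_j$ with probability at most $2e^{-\delta^2M/18}$.

Let $J$ be least with $M\mu_J\ge4a\nu$, so that $M\mu_J<8a\nu$. Take a union bound over the family and over the last $\lceil\log_2(1/\delta)\rceil+1$ indices up to $J$. Use the bound $5M\mu_j$ for earlier epochs. With probability at least $1-n^{-4}$, the absolute errors of epochs $0,\dots,J$ sum to at most $7\delta M\mu_J\le\epsilon\nu$.

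When these bounds hold for the epochs before $J$, the items available to epoch $J$ up to time $N$ have cost at most $2\nu$ with respect to $O$. By Lemma 3, with probability at least $1-n^{-4}$ they create at most $ak\log n+M/2<M$ blocks. So no later epoch begins by time $N$. □

### *3.3. Center Manager*

In this section and the next, $P$ is a stored set with positive integer weights of total at most $n$, and $\epsilon\le1/10$. Write $\mathrm{OPT}=\nu_{\rm OPT}(P,k)$. We assume $4\le k<|P|$, since otherwise exhaustive search gives ratio $2$ by Observation 2.

Compute a $k$-set $T\subseteq P$ whose cost $V=\langle d_T\rangle$ cannot be reduced by more than $\epsilon V/k$ through a single swap. Arya et al. [22] show that such a set costs at most $5/(1-\epsilon)$ times the best $k$-subset of $P$. Hence
$$\mathrm{OPT}\le V\le12\,\mathrm{OPT}.$$
Local search started from a farthest-first traversal finds $T$ after $O(\epsilon^{-1}k\log n)$ swaps. Let $P_t$ be the cluster of $t\in T$.

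For a set $O\subseteq\mathcal X$, let $C_o$ be the cluster of $o\in O$, and let $\Delta_o=d_{O\setminus\{o\}}(o)$. We say that $o$ is *matched* with $t_o\in T$ if $d(o,t_o)\le\epsilon\Delta_o$ and $t_o$ is the only point of $T$ at distance less than $\Delta_o/2$ from $o$. These open balls are disjoint, so distinct matched centers have distinct partners.

**Lemma 5.** *There are an integer $G\in[1,k]$ and a set $O$ of $k-G+1$ centers such that, with $r=d_O$ and $B=\lceil9G/\epsilon^2\rceil$:*

*(a) $\langle r\rangle\le\mathrm{OPT}+\epsilon V$.*

*(b) Each of $T$ and $O$ has at most $B$ unmatched points.*

*(c) If $o$ is matched, then $d_{t_o}\le2r$ on $C_o\setminus P_{t_o}$. Moreover, the sum of $\langle d_{t_o}-2r\rangle_{C_o\cap P_{t_o}}$ over any set of matched centers is at most $7\epsilon V$.*

*Proof.* In an optimal set of $k$ centers, call $w(C_o)\Delta_o$ the closing cost of $o$. Let $g\ge0$ be largest such that at least $2g$ centers satisfy $g\,w(C_o)\Delta_o\le\epsilon V$, and put $G=g+1$. By Observation 2(b) we can delete $g$ of these centers while keeping their nearest neighbors. The result is $O$, and it satisfies (a). Closing costs of the survivors do not decrease. So all but $2G$ centers of $O$ have closing cost above $\epsilon V/G$.

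If such a center has $d_T(o)>\epsilon\Delta_o$, then $\langle r+d_T\rangle_{C_o}>\epsilon^2V/G$. Since $\langle r+d_T\rangle\le3V$, at least $k-g-4G/\epsilon^2$ centers have a point of $T$ within $\epsilon\Delta_o$. At most $g+4G/\epsilon^2$ other points of $T$ remain to spoil uniqueness. Thus at least $k-2g-8G/\epsilon^2\ge k-B$ centers are matched, which proves (b).

Let $o$ be matched with $t$. For $p\in C_o\setminus P_t$, the center of $T$ serving $p$ shows that $\Delta_o/2\le2r(p)+\epsilon\Delta_o$. Hence $r(p)\ge\epsilon\Delta_o$, and $d(p,t)\le2r(p)$.

Next let $q$ be a nearest point of $P$ to $o$. Local optimality gives $\langle d_t-d_q\rangle_{P_t}\le\epsilon V/k$. On $P_t\setminus C_o$ we have $d_t\ge\Delta_o/3$, so $d_q-d_t\le2\epsilon\Delta_o\le6\epsilon d_t$. On $C_o$ we have $d_q\le2r$. Therefore
$$\langle d_t-2r\rangle_{C_o\cap P_t}\le\epsilon V/k+6\epsilon\langle d_T\rangle_{P_t}.$$
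Summing gives (c). □

When $G$ is bounded by a constant, exhaustive search near $T$ will suffice. Otherwise we use the following procedure, with $L=\lceil30\epsilon^{-4}\rceil$.

**Algorithm 2** Candidate sets of fixed centers, given $G$. If $k<4LB$, the only candidate is $Z=\emptyset$.

1. Form $Q$ from $\lceil B/\epsilon\rceil$ independent samples, each equal to $p$ with probability $w_pd_T(p)/V$.
2. For $t\in T$, let its *target* $t'$ be its nearest other point in $T\cup Q$, and put $\chi(t)=w(P_t)\,d(t,t')$.
3. Let $\Pi$ be the $4LB$ points of $T$ with smallest $\chi$. Let $Z_0=\{t\in T\setminus\Pi:\langle d_T\rangle_{P_t}\le\epsilon V/B\}$.
4. Two-color $T\cup Q$ by Observation 2(b). Take $2LB$ points of $\Pi$ of one color, sort them by target, and cut the list into $L$ groups of size $2B$.
5. For each group $J$, output $Z=Z_0\cup\{t':t\in J\}$.

**Theorem 6.** *Suppose that the integer $G$ of Lemma 5 is at least $10$, and let $\eta=\epsilon^2/(100L)$. With probability at least $1/2$, some candidate $Z$ has the following properties. The remaining budget $m=k-|Z|$ is at least $G/2$, and there is a set $O'\subseteq\mathcal X$ with*
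$$|O'|\le(1-\eta)m,\qquad\langle\min(d_Z,2d_{O'})\rangle\le2\,\mathrm{OPT}+44\epsilon V .$$

*Proof.* We always have $m\le4LB+B/\epsilon\le5LB$, so $\eta m\le G/2$. For the claims about sizes it therefore suffices to show $|O'|\le m-G/2$. If $k<4LB$, take $O'=O$. Assume from now on that $k\ge4LB$.

*The sample.* For $p$ in the cluster of an unmatched $o$, let $e(p)=d_T(p)$ if $r(p)<d_Q(o)$. Let $e(p)=0$ in all other cases. Then
$$d_{T\cup Q}(o)\le r(p)+e(p)\qquad(p\in C_o,\ o\text{ unmatched}).\tag{1}$$
By symmetry, a fresh sample is strictly closer to $o$ than all of $Q$ with probability at most $\epsilon/B$. Hence $\mathbb E\langle e\rangle\le\epsilon V$. We assume $\langle e\rangle\le2\epsilon V$, which holds with probability at least $1/2$.

*The group.* Regard the points of $Q$ as unmatched. There are at most $3B/\epsilon\le\epsilon GL$ unmatched targets. Because the list was sorted, at most $(\epsilon G+1)L$ pairs consist of a group and one of its unmatched targets. Put
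$$X(J)=\sum_{o:\ t_o\in J}\langle d_{t_o}\rangle_{C_o}.$$
Lemma 5 gives $\sum_JX(J)\le5V$. By averaging, some group $J$ has at most $2\epsilon G+2$ unmatched targets and has $X(J)\le10V/L\le10\epsilon V$. Fix this group and its set $Z$. The coloring ensures that $J\cap Z=\emptyset$, and $J$ has at least $B$ matched members.

*The set $O'$.* For each unmatched $t\in Z_0$, let $o(t)$ be a nearest point of $O$. Obtain $O'$ from $O$ by three kinds of deletion.

1. Delete every matched $o$ with $t_o\in Z$.
2. If an unmatched $t\in Z_0$ is the unique nearest point of $T\cup Q$ to $o(t)$, delete $o(t)$. This center is necessarily unmatched.
3. For every other unmatched $t\in Z_0$, choose a separate matched member $t_o$ of $J$ and delete $o$.

All deleted centers are distinct. Each point of $Z$, apart from unmatched targets, accounts for one deletion. Thus
$$|O'|\le k-G+1-|Z|+2\epsilon G+2\le m-G/2.$$

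*The cost.* Let $W$ be the union of the clusters $P_t$ over the unmatched points $t$ of rule 3. Serving $W$ from these points costs at most $\epsilon V$. We treat a point $p\notin W$ according to what happened to its center $o$.

If $o\in O'$, then $p$ contributes at most $2r(p)$. Under rule 1, serve $p$ from $t_o$. By Lemma 5(c), these points contribute $2r(p)$ each, plus at most $7\epsilon V$ in total. Under rule 2, inequality (1) gives $d_Z(p)\le2r(p)+e(p)$.

Under rule 3, serve $p$ from the target $t_o'$. For $p\notin P_{t_o}$ we have $d(t_o,t_o')\le2d(p,t_o)$. So the points under rule 3 cost at most $3X(J)+\sum\chi(t_o)$ in total. The point $t$ for which $t_o$ was chosen satisfies $d(t,t')\le2d_O(t)$, because rule 2 did not apply. Since $t\notin\Pi$,
$$\chi(t_o)\le\chi(t)\le2w(P_t)\,d_O(t)\le2\langle r+d_T\rangle_{P_t}.$$
Hence $\sum\chi(t_o)\le2\langle r\rangle_W+2\epsilon V$. The total is at most $2\langle r\rangle+42\epsilon V$, and Lemma 5(a) finishes the proof. □

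### *3.4. Facility Manager*

We are now given $Z\subseteq P$, a budget $m$, a scale $V$, and $\epsilon,\eta\in(0,1/10]$. We assume that some unknown $O'\subseteq\mathcal X$ satisfies
$$|O'|\le(1-\eta)m,\qquad\Lambda:=\langle\min(d_Z,\gamma d_{O'})\rangle\le10V.\tag{2}$$
In this section $r=d_{O'}$. Set
$$F=\frac{40V}{\eta m},\quad\xi=\frac{\epsilon\eta}{1200},\quad b=\lceil\xi^{-2}\rceil,\quad\zeta=\xi^23^{-b},\quad K=\zeta^{-1}\ln\xi^{-2},\quad I=\lceil\zeta^{-1}\xi^{-5}\rceil .$$
All of these except $F$ depend only on $\epsilon$ and $\eta$. For $q\in P$, define $\rho_q$ by $\langle(\rho_q-d_q)^+\rangle=F/\xi$. Let
$$U(p)=\min_{q\in P}\big(d(p,q)+2\rho_q\big).$$
This function is $1$-Lipschitz, and it serves as a temporary ceiling on distances.

**Algorithm 3** Opening centers, given a shift $i\in\{0,\dots,b-1\}$ and a price $f\in[\xi F,F]$.

1. Start with $S_0=\emptyset$ and maintain $H=\min(U,d_{Z\cup S_0})$. While some $q\in P$ has $\langle(H-d_q)^+\rangle>3F/\xi^2$, add $q$ to $S_0$. From then on, $H$ is fixed.
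2. Let $F\kappa_p$ be the least number of the form $3^{i+jb}$, $j\in\mathbb Z$, that is at least $H(p)$. Put $\kappa_p=0$ if $H(p)=0$.
3. Let $R(p)=\inf\{x:\sum_{q:\,d(p,q)\le x}w_q\kappa_q>K\}$. Start with $S_1=\emptyset$ and $\pi^0=\kappa$, and maintain $D=\min(H,R,d_{S_1})$.
4. Run rounds $t=0,\dots,I-1$, each lasting time $\zeta$. In round $t$, each $q\in P$ *rings* according to an independent Poisson process of rate $w_q\pi^t_q$, and joins $S_1$ when it rings. At the end of the round, set
$$\pi_p^{t+1}=\min\Big\{\kappa_p,\ \frac1f\sum_qw_q\pi_q^t\,\big(D(p)-d(p,q)\big)^+\Big\}.\tag{3}$$
5. Set $S=S_0\cup S_1$. While some $p$ has $d_{Z\cup S}(p)>U(p)$, add to $S$ a point $q$ attaining the minimum in $U(p)$. Return $S$.

Step 4 is the essential one. Steps 1 and 3 limit the influence of a single ring, Step 2 makes $\kappa$ constant on most clusters, and Step 5 removes the ceiling. The functions $H$ and $D$ are $1$-Lipschitz, since $R$ is either $1$-Lipschitz or identically infinite.

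Let $C$ be any set of points served by one $o\in O'$, and let $q$ be a nearest point of $P$ to $o$. Then $w(C)\rho_q\le F/\xi+2\langle r\rangle_C$, so $\langle U\rangle_C\le2F/\xi+6\langle r\rangle_C$. Applying this to the points with $\gamma r<d_Z$ gives $\langle\min(U,d_Z)\rangle\le2Fm/\xi+3\Lambda\le3Fm/\xi$. Consequently
$$\langle H\rangle\le3Fm/\xi,\qquad|S_0|\le\xi m,\qquad\zeta\langle\kappa\rangle\le3\xi m.\tag{4}$$

For the analysis, define the *level* of $p$ in round $t$ by
$$\ell_p=\sup\Big\{x\ge0:\sum_qw_q\pi_q^t\,(x-d(p,q))^+\le f\kappa_p\Big\},$$
and set $\ell_p=\infty$ after the last round. Whenever a ring lowers $\min(D(p),\ell_p)$, we say that $p$ *pays* the difference. Let $\alpha_p$ be the total payment of $p$ plus the final value $D_{\rm end}(p)$.

**Lemma 7.** *(a) Throughout round $t$, the conditional expected payment of $p$ per unit time lies between $f\pi_p^{t+1}$ and $f\pi_p^t$.*

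*(b) At every time, $\alpha_p$ is at most the payment so far plus $D(p)$. In particular, $\alpha_p\le H(p)$.*

*(c) If $\kappa_p=\kappa_q$, then $|\alpha_p-\alpha_q|\le d(p,q)$.*

*Proof.* The function $D$ never increases, and the update (3) is monotone in $D$ and $\pi^t$. By induction $\pi^{t+1}\le\pi^t$, so levels never decrease. The payment rate is
$$\sum_qw_q\pi_q^t\big(\min(D(p),\ell_p)-d(p,q)\big)^+=\min\Big\{f\kappa_p,\ \sum_qw_q\pi^t_q\big(D(p)-d(p,q)\big)^+\Big\}.$$
Comparing with (3) at the end of this round gives the lower bound in (a). Comparing with (3) at the end of the previous round, or with $\pi^0=\kappa$, gives the upper bound.

The quantity $\min(D(p),\ell_p)$ is nondecreasing while $\ell_p<D(p)$, and afterwards it equals $D(p)$ forever. So $\alpha_p$ is its maximum over time, and (b) follows. Among points with the same $\kappa$, both $D$ and $\ell$ are $1$-Lipschitz at every time, unless $\ell$ is identically infinite. This gives (c). □

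For $o\in O'$, let $C_o$ now denote the set of points assigned to $o$ that satisfy $H(p)>\gamma r(p)$. Two such points satisfy $H(p)<H(q)+\frac12(H(p)+H(q))$, so $H(p)<3H(q)$. Call $C_o$ *intact* if $\kappa$ is constant on it. Each cluster is intact for all but at most one shift. We fix a shift for which the clusters that are not intact contribute at most $\xi^2\langle H\rangle$ to $\langle H\rangle$.

The next lemma is the key step.

**Lemma 8.** *Let $C$ be an intact cluster and $h=\max_CH$. Suppose that $\theta>0$ and $s:C\to\mathbb R$ satisfy $0\le s\le(\theta-r)^+$ and $\langle s\rangle_C=f$. Then*
$$\langle s\,(\mathbb E\alpha-r)\rangle_C\le f(\theta+2\xi^2h).$$

*Proof.* Extend $s$ by zero, and let $\kappa$ denote the common value of $\kappa_p$ on $C$. We may assume $\theta<h$, since $\alpha\le h$ on $C$. A *hit* is a ring in the support of $s$. Let $\tau$ be the time of the first hit, or the end of Step 4 if there is none. Let $q^*$ be the point of the first hit.

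By Lemma 7(a) and optional stopping, the payments up to and including time $\tau$, weighted by $w_ps(p)$, have expectation at most
$$f\,\mathbb E\int_0^\tau\langle s\pi\rangle\,d\sigma=f\,\mathbb E[s(q^*);\ \text{hit}].$$
After a hit we have $D\le r+r(q^*)$ on $C$, and also $s(q^*)+r(q^*)\le\theta$. Lemma 7(b) therefore gives
$$\mathbb E\langle s(\alpha-r)\rangle\le f\theta\Pr[\text{hit}]+\mathbb E\big[\langle s(D_{\rm end}-r)\rangle;\ \text{no hit}\big].$$
Let $\mathcal B$ be the event that there is no hit and $\langle s(D_{\rm end}-r)\rangle>f(\theta+\xi^2h)$. Since $\langle sD_{\rm end}\rangle\le fh$, it suffices to show $\Pr[\mathcal B]\le\xi^2$.

Put $y_t=\langle s\pi^t\rangle$, and let $\lambda_t=\sum_{q:s(q)>0}w_q\pi_q^t$ be the hit rate. At the end of round $t$, for $p\in C$, let
$$x_p=\frac1f\sum_{q:\,s(q)>0}w_q\pi_q^t\big(D(p)-d(p,q)\big)^+\le\frac{h\lambda_t}f .$$
By (3), $\pi_p^{t+1}\ge x_p\min\{1,f\kappa/(h\lambda_t)\}$. On $\mathcal B$, the bounds $D\ge D_{\rm end}$ and $d(p,q)\le r(p)+r(q)$ give
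$$\langle sx\rangle\ge\sum_{q:\,s(q)>0}w_q\pi_q^t\big(\theta+\xi^2h-r(q)\big)\ge y_t+\xi^2h\lambda_t .$$
Hence $y_{t+1}\ge\min\{y_t,\xi^2f\kappa\}$. As $y_0=f\kappa$, on $\mathcal B$ we have $y_t\ge\xi^2f\kappa\ge\xi^3h$ for all $t$. Since $s\le h$, this gives $\lambda_t\ge\xi^3$.

So on $\mathcal B$ the integral of the hit rate up to time $\tau$ is at least $I\zeta\xi^3\ge\xi^{-2}$. The expectation of that integral is $\Pr[\text{hit}]\le1$. Markov's inequality completes the proof. □

The following deterministic lemma turns these weighted inequalities into an unweighted one. It is proved in Section 3.6.

**Lemma 9.** *Let $f>0$, and let $A$ and $r\ge0$ be functions on a finite weighted set with $A(p)\le A(q)+2r(q)$ for all $p,q$. Suppose that $\langle s(A-\theta)\rangle\le0$ whenever $0\le s\le(\theta-r)^+$ and $\langle s\rangle=f$. Then $\langle A\rangle\le f+(\gamma-1)\langle r\rangle$.*

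Let $Y$ be the total number of rings, so that $|S_1|\le Y$. Let $\widehat D=\min(H,d_{S_1})$ at the end of Step 4.

**Lemma 10.** $\ \mathbb E\langle\widehat D\rangle+f\,\mathbb EY\le\Lambda+f|O'|+27\xi Fm$.

*Proof.* On an intact cluster $C$, put $A=\mathbb E\alpha-r-2\xi^2h$. Lemmas 7(c) and 8 verify the hypotheses of Lemma 9. Since $h\le3H$ on $C$,
$$\langle\mathbb E\alpha\rangle_C\le f+\gamma\langle r\rangle_C+6\xi^2\langle H\rangle_C .$$
Here $\gamma r=\min(d_Z,\gamma r)$ on $C$. On the other clusters use $\alpha\le H$. Points in no cluster have $\alpha\le H\le\min(d_Z,\gamma r)$. Thus
$$\langle\mathbb E\alpha\rangle\le\Lambda+f|O'|+7\xi^2\langle H\rangle .$$

We have $\mathbb EY=\zeta\sum_{t=0}^{I-1}\mathbb E\langle\pi^t\rangle$. By Lemma 7(a), the expected weighted total payment is at least $f\zeta\sum_{t=1}^{I}\mathbb E\langle\pi^t\rangle$. Hence
$$\mathbb E\langle D_{\rm end}\rangle+f\,\mathbb EY\le\langle\mathbb E\alpha\rangle+f\zeta\langle\kappa\rangle .$$

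Finally, $\widehat D(p)=D_{\rm end}(p)$ unless $R(p)$ is finite and round $0$ has no ring within distance $R(p)$ of $p$. This has probability at most $e^{-\zeta K}=\xi^2$. Replacing $D_{\rm end}$ by $\widehat D$ therefore adds at most $\xi^2\langle H\rangle$. Now apply (4). □

**Lemma 11.** *There is a constant $C_2=C_2(\epsilon,\eta)$ such that $\operatorname{Var}Y\le C_2m$, and such that $\mathbb EY$ is a $(C_2m/F)$-Lipschitz function of $f\in[\xi F,F]$.*

*Proof.* Constants in this proof depend on $\epsilon$ and $\eta$. Consider states $(D,\pi,f)$ with $0\le D\le\min(H,R)$ and $0\le\pi\le\kappa$, under the distance
$$\langle|D-D'|\rangle/F+\langle|\pi-\pi'|\rangle+m|f-f'|/F .$$
Steps 1 and 3 ensure that, for all $q$ and $p$,
$$\langle(D-d_q)^+\rangle\le3F/\xi^2,\qquad\sum_{q:\,d(p,q)<D(p)}w_q\pi_q\le K.\tag{5}$$
Change one argument of the update (3) at a time. In weighted $\ell_1$ norm, its output changes by at most
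$$\frac3{\xi^3}\langle|\pi-\pi'|\rangle+\frac K{\xi F}\langle|D-D'|\rangle+\frac{\langle\kappa\rangle}{\xi F}|f-f'| .$$
By (4), $\langle\kappa\rangle=O(m)$, so the update is $O(1)$-Lipschitz.

Couple a round from two states so that they share rings at rates $w_q\min(\pi_q,\pi'_q)$. Shared rings do not increase $|D-D'|$. The expected number of unshared rings is $\zeta\langle|\pi-\pi'|\rangle$, and by (5) each adds $O(F)$ to $\langle|D-D'|\rangle$. Thus one round multiplies the expected distance by $O(1)$. There are $I=O(1)$ rounds, so the expected number of future rings is an $O(1)$-Lipschitz function of the state. This proves the claim about $\mathbb EY$.

Now reveal the rounds one at a time. Given the earlier rounds, the conditional expectation of $Y$ after round $t$ is a function of the independent Poisson counts of that round. It changes by $O(1)$ when one count changes by one. By the Efron–Stein inequality, its conditional variance is $O(\zeta\langle\pi^t\rangle)=O(m)$. Summing over the $I$ martingale increments bounds $\operatorname{Var}Y$. □

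**Theorem 12.** *There is $m_0=m_0(\epsilon,\eta)$ with the following property. Suppose that (2) holds and $m\ge m_0$. Run Algorithm 3 for every shift and every price in a grid on $[\xi F,F]$ that includes both endpoints and has spacing at most $\eta F/(4C_2)$. With probability at least $\epsilon/22$, some run returns $S$ with $|S|\le m$ and $\langle d_{Z\cup S}\rangle\le\Lambda+2\epsilon V$.*

*Proof.* Use the shift fixed above. At $f=F$, Lemma 10 gives
$$\mathbb EY\le(1-\eta+\eta/4+27\xi)m\le(1-\eta/2)m.$$
Take the smallest grid price with $\mathbb EY\le(1-\eta/2)m$. Either it equals $\xi F$, or Lemma 11 gives $\mathbb EY\ge(1-\eta)m\ge|O'|$. In both cases Lemma 10 yields
$$\mathbb E\langle\widehat D\rangle\le\Lambda+28\xi Fm\le\Lambda+\epsilon V .$$
By Markov's inequality, $\langle\widehat D\rangle\le\Lambda+2\epsilon V$ with probability at least $\epsilon/11$. By Chebyshev's inequality, $Y>(1-\eta/4)m$ has probability at most $16C_2/(\eta^2m)$, which is at most $\epsilon/22$ for large $m_0$. So with probability at least $\epsilon/22$, the cost bound holds and $Y\le(1-\eta/4)m$.

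In Step 5, the function $\min(U,d_{Z\cup S})$ is $1$-Lipschitz and starts at $\widehat D$. When $q$ is added on account of $p$, its value at $p$ is $d(p,q)+2\rho_q$. It is therefore at least $2\rho_q-d_q$ everywhere. Adding $q$ lowers its weighted sum by at least $2\langle(\rho_q-d_q)^+\rangle=2F/\xi$.

Since $\langle\widehat D\rangle\le Fm$, Step 5 adds at most $\xi m$ points. Hence $|S|\le Y+2\xi m\le m$. At termination $d_{Z\cup S}\le U$, so $d_{Z\cup S}\le\widehat D$. □

### *3.5. Combining the Algorithms*

**Theorem 13.** *For every fixed $\epsilon>0$, there is a randomized algorithm that takes a set $P$ with positive integer weights of total at most $n$ and, with probability at least $1-n^{-3}$, finds $C\subseteq P$ with*
$$|C|\le k,\qquad\langle d_C\rangle\le(\gamma+\epsilon)\,\nu_{\rm OPT}(P,k).$$
*It uses only distances within $P$, stores $O(|P|)$ words, and runs in time polynomial in $|P|$ and $\log n$.*

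*Proof.* Let $\eta$ be as in Theorem 6 and let $G_0=\max(10,2m_0)$. We generate solutions in two ways and return the cheapest one with at most $k$ centers.

First, try every set obtained from $T$ by at most $\lceil9G_0/\epsilon^2\rceil$ deletions and at most as many insertions. Suppose that the integer $G$ of Lemma 5 is at most $G_0$. Then one set tried consists of the partners of the matched centers, together with a nearest point of $P$ to each unmatched center of $O$. By Lemma 5 and Observation 2, it costs at most $2\,\mathrm{OPT}+9\epsilon V$.

Second, for every $G\in(G_0,k]$, run Algorithm 2 and apply Theorem 12 to each candidate $Z$. For the correct $G$, with probability at least $1/2$, Theorem 6 supplies a candidate with $m\ge m_0$ and
$$\Lambda\le\tfrac\gamma2\,(2\,\mathrm{OPT}+44\epsilon V)\le10V.$$
So with probability at least $\epsilon/44$ we find a solution of cost at most $\gamma\,\mathrm{OPT}+58\epsilon V$.

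Repeat $O(\epsilon^{-1}\log n)$ times, use $V\le12\,\mathrm{OPT}$, and rescale $\epsilon$. Solutions are generated one at a time, and each run keeps $O(1)$ numbers per point. □

The next lemma lets us read the cluster weights off the summary.

**Lemma 14.** *With probability at least $1-n^{-3}$, the following both hold, where $\nu=\nu_{\rm OPT}([1,N],k)$.*

*(a) $\nu_{\rm OPT}(P_N,k)\le(1+\epsilon)\nu$.*

*(b) Let $C$ be any nonempty set of at most $k$ stream points, and give each $c\in C$ the weight $v_c$ of its cluster in $P_N$. Then $\mathrm{Connect}([1,N],C)\le\langle d_C\rangle_{P_N}+\epsilon\nu$.*

*Proof.* For $a\in\mathbb R^C$, the function $\varphi_a(x)=\min_{c\in C}(d(x,c)+a_c)$ is $1$-Lipschitz. Duality and integrality for the transportation problem give
$$\mathrm{Connect}([1,N],C)=\max_a\Big(\sum_{i\le N}\varphi_a(p_i)-\sum_cv_ca_c\Big).$$
We may fix one coordinate of $a$ at zero. The objective is affine on each cell of the arrangement of hyperplanes $a_c-a_{c'}=d(p_i,c')-d(p_i,c)$. No cell contains a line, so the maximum is attained at a vertex.

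The arrangement does not depend on the weights $v_c$, and it has at most $(nk^2)^{k-1}$ vertices. Over all $C$ this gives at most $n^{4k}$ functions. Apply Theorem 4 to these functions and to $d_O$ for an optimal $O$. The function $d_O$ gives (a). Part (b) follows from $\langle\varphi_a\rangle_{P_N}\le\langle d_C\rangle_{P_N}+\sum_cv_ca_c$. □

**Theorem 15.** *Let $\epsilon\in(0,1/2]$ and $\gamma=(12+4\sqrt2)/7$. For each of the following tasks there is a one-pass algorithm that succeeds at all times $N\le n$ with probability at least $1-1/n$.*

*(i) Report a $(k,\gamma+\epsilon)$-bicriterion solution for $[1,N]$, using $O(\epsilon^{-2}k\log n)$ words.*

*(ii) Report an $(O(k\log\frac1\epsilon),2+\epsilon)$-bicriterion solution for $[1,N]$, using $O(\epsilon^{-2}\log\frac1\epsilon\cdot k\log n)$ words.*

*For fixed $\epsilon$, each report takes time polynomial in $k$ and $\log n$.*

*Proof.* For (i), maintain $P_N$ by Algorithm 1, apply Theorem 13 to it, and weight the centers as in Lemma 14. With probability at least $1-2n^{-3}$, the connection cost is at most $\big((\gamma+\epsilon)(1+\epsilon)+\epsilon\big)\nu$. Take a union bound over $N$ and rescale $\epsilon$.

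For (ii), maintain the summary with parameter $k'=k+\lceil k\ln(12/\epsilon)\rceil$ in place of $k$. In the proof of Lemma 14, include the distance function of an optimal $k$-set in the family. Start from the local optimum $T$ and add $k'-k$ centers greedily. Each addition removes at least a $1/k$ fraction of the excess cost over the best $k$-subset of $P_N$. The final cost is at most $(2+\epsilon)\nu_{\rm OPT}(P_N,k)$, and we conclude as before. □

Part (i) is our main result. Part (ii) is routine given the summary, and is included to show that Theorem 15 also implies the guarantee of [1, Theorem 11].

### *3.6. Computing the Constant*

*Proof of Lemma 9.* Put $c=\gamma-1=1.5224\ldots$. We use two properties of this number:
$$(c-1)\big(\sqrt2+\tfrac12\big)=1,\qquad c^3=3.528\ldots>c+2 .$$
We must show $\langle A-cr\rangle\le f$. Discard the points with $A\le cr$, which preserves the hypotheses. If any points remain, rescale $A$, $r$ and $f$ so that $\max A=1$. Every point then satisfies
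$$1-2r\le A\le1,\qquad r<A/c,\qquad A>a_0:=\frac c{c+2},\tag{6}$$
where the last inequality follows from the others.

Define $\theta$ by $\langle(\theta-r)^+\rangle=f$. The hypothesis gives
$$\langle(\theta-r)^+(A-\theta)\rangle\le0.\tag{7}$$
In particular $\theta>a_0>1/c^2$. If $\theta\ge1/c$, then $A-cr\le(\theta-r)A/\theta$ at every point, and (7) finishes the proof. Assume therefore that $\theta<1/c$.

*A second inequality.* We claim that
$$\langle(1-r)(cA-1)^+\rangle\le(c-1)f.\tag{8}$$
Let $C'=\{p:A(p)>1/c\}$. If $\langle1-r\rangle_{C'}\le f$, the claim follows from $A\le1$. Otherwise some $\theta'<1$ satisfies $\langle(\theta'-r)^+\rangle_{C'}=f$, and the hypothesis gives
$$\langle(\theta'-r)^+(cA-1)\rangle_{C'}\le f(c\theta'-1).$$
Hence $\theta'>1/c>r$. The ratio $(\theta'-r)/(c\theta'-1)$ decreases in $\theta'$, so it is at least $(1-r)/(c-1)$. This proves (8).

*A pointwise bound.* Put
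$$u=\frac{1-\theta}2,\quad x=\theta-u,\quad\lambda=1-\frac{(c-1)u}x,\quad\mu=\frac{c+2-\lambda}{2x},\quad\beta=\frac{1-c\theta}{1-\theta}.$$
The numbers $u,x,\mu,\beta$ are positive. We claim that (6) implies
$$A-cr\le(\theta-r)^+\big(\lambda+\mu(A-\theta)\big)+\frac\beta{c-1}(1-r)(cA-1)^+.\tag{9}$$
The proof uses the identity
$$(\theta-r)\big(\lambda+\mu(A-\theta)\big)-(A-cr)=2\mu(r-u)^2+(A-1+2r)\big(\mu(\theta-r)-1\big).\tag{10}$$
To check it, note that both sides have the same slope in $A$. At $A=1-2r$, with $r=u+z$, the left side is $(x-z)(\lambda-2\mu z)-x\lambda+(c+2)z=2\mu z^2$.

Evaluating (10) at $(r,A)=(\frac1{c+2},a_0)$ shows that $\lambda+\mu(a_0-\theta)\ge0$. So both terms on the right of (9) are nonnegative whenever $A\ge a_0$ and $r\le1$.

Let $r_1=\theta-1/\mu$. If $r\le r_1$, then (9) follows from (10) and $A\ge1-2r$. Otherwise fix $A$ and let $r$ vary over $[r_1,A/c]$. Both sides of (9) are piecewise affine in $r$, with a break only at $r=\theta$. It suffices to check three values.

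- At $r=r_1$, use (10), whose last term vanishes.
- At $r=A/c$, the left side of (9) is zero.
- The value $r=\theta$ matters only when $c\theta\le A\le1$. There (9) reads $A-c\theta\le(1-c\theta)(cA-1)/(c-1)$, which is affine in $A$. It is an equality at $A=1$, and it holds at $A=c\theta$ because $c^2\theta>1$.

*Conclusion.* Summing (9) and applying (7) and (8) gives $\langle A-cr\rangle\le(\lambda+\beta)f$. Since $\theta=x+u$ and $1-\theta=2u$,
$$\lambda+\beta=2-(c-1)\Big(\frac ux+\frac x{2u}+\frac12\Big)\le2-(c-1)\Big(\sqrt2+\frac12\Big)=1.\qquad\square$$

The constant in Lemma 9 is best possible. Choose $\theta$ so that $x=\sqrt2\,u$. Place weight $f/x$ at $(r,A)=(u,\theta)$ and weight $f/(1-\theta)$ at $(r,A)=(\theta,1)$. The hypotheses hold, and the conclusion is an equality. This limits only our analysis. The best ratio for polynomial-time streaming algorithms lies between $2$ and $\gamma$, and its value remains open.
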